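# Almost everywhere convergence of Schröder's method of any order for polynomials with only real zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The root-finding method of Germani, Manes, Palumbo and Sciandrone, which coincides with Schröder's method of the first kind, uses $n$ derivatives and converges locally to a simple zero with order at least $n+1$. For every $n\ge2$ and every nonconstant real polynomial with only real zeros, we prove that it converges to a zero from almost every real starting point. The same holds for Laguerre–Pólya functions having a zero, except that the iterates may also tend to infinity along a half-line on which the function decays. Between any two zeros, the fraction of starting points that have not entered an immediate basin after $k$ steps is at most $\theta^k$, where $\theta<1$ depends neither on the function nor on $n$. For a fixed polynomial with only real zeros, $d\geq4$ of them distinct, the Hausdorff dimension of the exceptional set is asymptotic to $\log d/\log n$ for even $n$ and to $\log(d-2)/\log n$ for odd $n$.

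*Key words:* Root-finding algorithms, Schröder's method, Chebyshev's method, Global convergence, Laguerre–Pólya class.

## 1. Introduction

We consider the scalar problem

$$\text{given } f:\mathbb R\to\mathbb R,\quad\text{find } x^*\in\mathbb R \text{ with } f(x^*)=0. \tag{1.1}$$

At a point $x$ with $f'(x)\ne0$, the method of Germani, Manes, Palumbo and Sciandrone [7] solves the nonsingular linear system

$$f^i(x)+\sum_{j=1}^n\frac{(f^i)^{(j)}(x)}{j!}\,y_j=0,\qquad i=1,\dots,n, \tag{1.2}$$

where $f^i$ is the $i$-th power of $f$. It then iterates

$$x_{k+1}=\Phi_n(x_k),\qquad \Phi_n(x)=x+y_1. \tag{1.3}$$

The cases $n=1$ and $n=2$ are Newton's and Chebyshev's methods. In general $\Phi_n$ is Schröder's iteration of the first kind [14], [15], as we recall in Lemma 2.1. The main theorem of [7] states that a simple zero of a $C^{n+1}$ function is a point of attraction, with order at least $n+1$, and gives the asymptotic error constant.

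No one-point method using the same data has a higher order for general $f$ [10], and the corresponding question for multipoint methods has recently been settled [2]. However, the theorem of [7] gives no information on which starting points lead to a zero.

For Newton's method there is a classical global result. Barna [1] proved that, if the zeros of a polynomial are real and simple, the method converges from almost every real starting point. Wong [17] extended the description of the exceptional set to multiple zeros, and Niamsup [13] estimated its Hausdorff dimension. Halley's method, which is not of the form (1.3), also has global convergence properties for functions with real zeros [3].

Less is known about $\Phi_n$ for $n\ge2$. Chebyshev's method has fixed points that are not zeros of $f$, and for some cubics it has attracting extraneous fixed points and cycles [9]. Its global convergence has been proved for special families, such as polynomials with two distinct zeros and certain polynomials $z(z^m-1)$; see [12] and the account given there. The lack of a global theory for the higher members of the family is pointed out in [8]. We know of no analogue of Barna's theorem for any $n\ge2$. One obstacle is that $\Phi_n$ can have non-real critical points even if all zeros of $f$ are real, as happens for $n=2$ and $f=z^3-z$ [12].

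In this work we replace the local convergence of [7] by almost everywhere convergence, for all $n\geq2$. We assume that $f$ has a zero and belongs to the Laguerre–Pólya class. This class contains the polynomials with only real zeros and functions such as $\sin x$, $J_0(x)$ and $\mathrm{Ai}(x)$. We prove the following.

- From almost every real starting point, the iterates either converge to a zero or tend to infinity along a half-line on which $f$ decays. The second alternative cannot occur for polynomials.
- The starting points that have not reached an immediate basin after $k$ steps have exponentially small relative measure, uniformly in $f$ and $n$.
- Near a simple zero there is an explicit error bound. If $f$ is not linear, the order is exactly $n+1$ for even $n$, and is $n+1$ or $n+2$ for odd $n$.
- For polynomials, the dimension of the exceptional set satisfies upper and lower bounds that agree asymptotically as $n\to\infty$.

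Some restriction on $f$ is necessary, even among polynomials (Remark 4.2).

The main idea is to express $\Phi_n(x)$ and its derivatives, for all $n$, through the moments of one probability measure attached to $x$. A correlation inequality for this measure shows that, outside the immediate basins, $\Phi_n$ expands the metric $\sqrt{-(\log|f|)''}\,|dx|$ by a factor at least $n+1$. The measure comes from Löwner's theory [5], which was applied to inverses of polynomials by Uchiyama [16]. The passage from expansion to measure zero uses the bounded distortion technique of one-dimensional dynamics [4].

Section 2 collects preliminary results. Section 3 analyses the iteration on the real line. Section 4 contains the convergence theorem, and Section 5 the dimension estimates.

## 2. Preliminary results

Throughout, $n\ge2$, and $|E|$ denotes the Lebesgue measure of $E\subset\mathbb R$. We first put (1.3) in Schröder's classical form.

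**Lemma 2.1.** *Let $f$ be smooth near $x$, with $f'(x)\ne0$, and let $g$ be its local inverse. Then*

$$\Phi_n(x)=\sum_{k=0}^n\frac{g^{(k)}(f(x))}{k!}(-f(x))^k,\qquad \Phi_n'(x)=\frac{g^{(n+1)}(f(x))}{n!}(-f(x))^nf'(x). \tag{2.1}$$

**Proof.** Let $y_1,\dots,y_n$ solve (1.2), and put $\mathcal L(u)=u(x)+\sum_{j=1}^n u^{(j)}(x)y_j/j!$. Then $\mathcal L(1)=1$ and $\mathcal L(f^i)=0$ for $1\le i\le n$. Hence $\mathcal L(Q\circ f)=Q(0)$ for every polynomial $Q$ of degree at most $n$.

Take for $Q$ the Taylor polynomial of degree $n$ of $g$ at $f(x)$. Then $Q\circ f$ agrees with the identity up to order $n$ at $x$, so $x+y_1=Q(0)$. This is the first formula. Its derivative telescopes to the second. ■

In particular, the method is unchanged when $f$ is multiplied by a nonzero constant, and it commutes with affine changes of the variable.

The *Laguerre–Pólya class* $\mathcal{LP}$ consists of the locally uniform limits in $\mathbb C$ of real polynomials with only real zeros. By [11, Ch. VIII], its members are the functions

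$$f(z)=Cz^me^{-\gamma z^2+bz}\prod_j(1-z/r_j)e^{z/r_j},\qquad C,b,r_j\in\mathbb R,\quad\gamma\ge0,\quad\sum_j r_j^{-2}<\infty .$$

From now on $f\in\mathcal{LP}$ is not identically zero and has at least one zero. Put $S=f'/f$ and define $\rho>0$ by

$$\rho(x)^2=-S'(x)=2\gamma+\sum_r\frac1{(x-r)^2}, \tag{2.2}$$

where the zeros $r$ are repeated according to multiplicity. Let $\lambda=1/\rho$, with $\lambda=0$ at the zeros. For an interval $J$ write $\|J\|=\int_J\rho\,dx$.

**Lemma 2.2.** *The function $\lambda$ is 1-Lipschitz, and $\lambda(x)\le|x-r|$ for every zero $r$. On a zero-free interval $J$, the oscillation of $\log\rho$ is at most $\|J\|$. If $R$ is obtained by deleting one term from the sum in (2.2), then either $R\equiv0$ or $R^{-1/2}$ is 1-Lipschitz.*

**Proof.** Every zero satisfies $|x-r|^{-1}\le\rho(x)$. Hence $|(\rho^2)'|\le2\sum_r|x-r|^{-3}\le2\rho^3$. This gives $|\lambda'|\le1$ and $|(\log\rho)'|\le\rho$ away from the zeros. The same computation applies to $R$. ■

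We call $c$ a *pole* if $f'(c)=0\ne f(c)$. The iteration breaks down at the poles. At a multiple zero $x^*$ we set $\Phi_n(x^*)=x^*$.

The components of the complement of the poles are called *laps*. Since $S$ decreases strictly on each zero-free interval, there is exactly one pole between consecutive zeros. So a lap $I$ either contains exactly one zero, or is a zero-free half-line along which $f$ tends monotonically to $0$. The *target* $x^*$ of $I$ is that zero in the first case, and the infinite end of $I$ in the second. The components of $I\setminus\{x^*\}$ are called *half-laps*.

After reflecting the variable and changing the sign of $f$ if necessary, a half-lap is in *standard position*:

$$H=(x^*,c),\qquad f>0,\quad f'>0 \text{ on } H,\qquad f(H)=(0,v).$$

Either $c$ is a pole and $v=f(c)$, or $c=+\infty$. In the latter case $x^*$ is finite, and integrating (2.2) gives $S(x)\ge1/(x-x^*)$, so $v=\infty$.

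For $x\in H$ we define

$$\sigma=\frac{f(x)}{f'(x)},\qquad p=\sigma\rho(x),\qquad U=\frac{f(x)}{v-f(x)}, \tag{2.3}$$

with $U=0$ if $v=\infty$. Note that $U\to0$ as $x\to x^*$. If $c$ is finite, then $\sigma\to\infty$ and $p\to\infty$ as $x\to c$.

**Lemma 2.3.** *For $x\in H$ we have $U\le2p(1+p)$. If $c$ is finite, then $\|[x,c]\|\le1+\log(1+1/U)$.*

**Proof.** We may assume that $c$ is finite. Regard $\varepsilon=S\lambda=1/p$ as a function of $\ell=\|[x,c]\|$. Then $\varepsilon(0)=0$ and $d\varepsilon/d\ell=1-\varepsilon\lambda'(x)$, so that

$$1-\varepsilon\le \frac{d\varepsilon}{d\ell}\le1+\varepsilon,\qquad \log\Big(1+\frac1U\Big)=\int_x^cS=\int_0^\ell\varepsilon .$$

The lower bound on the derivative gives $\varepsilon\ge1-e^{-\ell}$. Hence $\log(1+1/U)\ge\ell-1$.

The upper bound gives $\frac{d}{d\ell}\big(\varepsilon-\log(1+\varepsilon)\big)\le\varepsilon$. Hence

$$\frac1U\ge\frac{e^\varepsilon}{1+\varepsilon}-1\ge\frac{\varepsilon^2}{2(1+\varepsilon)}=\frac1{2p(1+p)}.\qquad ■$$

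We use Löwner's theorem in the following form [5]. A real function $g$ on an open interval $J$ is operator monotone if and only if it continues holomorphically from $J$ to the upper half-plane $\mathbb C^+$ with $\operatorname{Im}g\ge0$. In that case

$$\frac{g(w)-g(y)}{w-y}=a+\int\frac{d\mu(t)}{(t-w)(t-y)},\qquad w,y\in J. \tag{2.4}$$

Here $a\ge0$, and $\mu$ is a positive measure on $\mathbb R\setminus J$ with $\int(1+t^2)^{-1}d\mu<\infty$. Both are uniquely determined by $g$.

Results like the next lemma, for the outermost branch of a polynomial, are found in [16]. We include a proof for all branches.

**Lemma 2.4.** *If $f'>0$ on an open interval $K$, then the inverse $g$ of $f|_K$ has the representation (2.4) on $J=f(K)$.*

**Proof.** First let $f$ be a polynomial. By Rolle's theorem its critical points are real, and so are its critical values. Thus $f$ is an unramified covering over $\mathbb C^+$, and $g$ continues holomorphically to $\mathbb C^+$. The connected set $g(\mathbb C^+)$ misses $\mathbb R$, because $f(\mathbb R)\subset\mathbb R$. It lies in $\mathbb C^+$, because $g'>0$ on $J$. So $g$ is operator monotone.

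In general, let $f_j\to f$ be polynomials with only real zeros. On a compact subinterval $K'$ of $K$ we have $f_j'>0$ for large $j$, and the inverses of $f_j|_{K'}$ converge to $g$ in the interior of $f(K')$. Operator monotonicity is preserved under pointwise limits. Exhausting $K$ by such subintervals shows that $g$ is operator monotone on $J$. ■

## 3. The higher order iteration on the real line

In this section $H=(x^*,c)$ is a half-lap in standard position. We put

$$P_n(q)=1+q+\dots+q^{n-1},\qquad q_\pm=\max(\pm q,0).$$

**Lemma 3.1.** *For each $x\in H$ there is a probability measure on $[-U,1]$, independent of $n$, whose expectation $\mathbb E$ and moments $M_k=\mathbb E[q^k]$ satisfy*

$$x-\Phi_n(x)=\sigma\,\mathbb E[P_n(q)],\qquad \Phi_n'(x)=(n+1)M_n,\qquad p^2=1-2M_1, \tag{3.1}$$

$$\sigma\Phi_n''(x)=(n+1)\big[(n+2M_1)M_n-(n+2)M_{n+1}\big]. \tag{3.2}$$

*If $x^*$ is finite, the measure has no atom at $1$, and*

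$$x-x^*=\sigma\,\mathbb E\Big[\frac1{1-q}\Big],\qquad\Phi_n(x)-x^*=\sigma\,\mathbb E\Big[\frac{q^n}{1-q}\Big]. \tag{3.3}$$

**Proof.** Apply Lemma 2.4 with $K=H$, and let $y=f(x)$. Then $\sigma=yg'(y)$ and $g'(y)=a+\int(t-y)^{-2}d\mu$.

Push the measure $(t-y)^{-2}d\mu(t)/g'(y)$ forward by the map

$$q=\frac y{y-t}, \tag{3.4}$$

and add the mass $a/g'(y)$ at $q=0$. The result is a probability measure. It is carried by $[-U,1]$, because $\mu$ is carried by $(-\infty,0]\cup[v,\infty)$. Setting $w=y(1+\zeta)$ in (2.4) gives

$$g(y(1+\zeta))=x+\sigma\,\mathbb E\Big[\frac\zeta{1+q\zeta}\Big],\qquad -1<\zeta<1/U. \tag{3.5}$$

Comparing Taylor coefficients at $\zeta=0$, we obtain

$$M_k=\frac{(-y)^kg^{(k+1)}(y)}{(k+1)!\,g'(y)}. \tag{3.6}$$

The first two identities in (3.1) now follow from (2.1). The third follows from $2M_1=ff''/(f')^2=1+\sigma^2S'$.

Applying $\sigma\,d/dx=y\,d/dy$ to (3.6) gives (3.2). Finally, let $\zeta\downarrow-1$ in (3.5). Monotone convergence gives the first identity in (3.3), and subtracting the first identity in (3.1) gives the second. ■

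We record two consequences. Since $P_n>0$ on $(-1,1]$,

$$U<1\ \Longrightarrow\ \Phi_n(x)<x,\quad\text{and}\quad|\Phi_n(x)-x^*|<|x-x^*|\ \text{ if $x^*$ is finite}. \tag{3.7}$$

For odd $n$ and $s\geq0$ we have $P_n(-s)=(1+s^n)/(1+s)\ge1/2$, and $P_n\geq1$ on $[0,1]$. Hence

$$n\text{ odd}\ \Longrightarrow\ \Phi_n(x)\le x-\sigma/2. \tag{3.8}$$

We call $x\in H$ *deviant* if

- $n$ is even and $\Phi_n(x)\ge x$, or
- $n$ is odd and $\Phi_n(x)<x^*$.

The next lemma is the central estimate.

**Lemma 3.2.** *Let $x$ be deviant. Then $\Phi_n'(x)\ge n+1$ if $n$ is even, and $\Phi_n'(x)<0$ if $n$ is odd. In both cases $1+U\le37p^2$, and*

$$|\Phi_n'(x)|\,\lambda(x)\ge(n+1)\max\{1,p/4\}\,\lambda(\Phi_n(x)), \tag{3.9}$$

$$\Big|\frac{\Phi_n''(x)}{\Phi_n'(x)}\Big|\,\lambda(\Phi_n(x))\le444\,|\Phi_n'(x)|. \tag{3.10}$$

**Proof.** Let $\varphi$ be nondecreasing and integrable. Chebyshev's integral inequality and (3.1) give

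$$\mathbb E[(1-q)\varphi(q)]\le\mathbb E[1-q]\,\mathbb E[\varphi]=\frac{1+p^2}2\,\mathbb E[\varphi]. \tag{3.11}$$

*Even $n$.* Put $\delta=(\Phi_n(x)-x)/\sigma=-\mathbb E[P_n]\ge0$. The polynomial $P_n$ is increasing, since

$$(1-q)^2P_n'(q)=1-nq^{n-1}+(n-1)q^n\ge0$$

by the inequality of the means. Taking $\varphi=P_n$ in (3.11) yields

$$M_n\ge1+\delta\,\frac{1+p^2}2\ge1+p\delta .$$

In particular $\Phi_n'(x)\geq n+1$.

If $p\ge4$, Jensen's inequality also gives $M_n\ge|M_1|^n\ge(p^2-1)/2\ge p/2$. Averaging this with $M_n\ge\delta p^2/2$ gives $M_n\ge(p/4)(1+p\delta)$. By Lemma 2.2,

$$\lambda(\Phi_n(x))\le\lambda(x)+\sigma\delta=(1+p\delta)\lambda(x).$$

This proves (3.9).

By (3.7) we have $U\ge1$, so Lemma 2.3 gives $p>1/5$. Also $|M_{n+1}|\le(1+U)M_n$, because $|q|\le1+U$ and $q^n\geq0$.

*Odd $n$.* Here $x^*$ is finite. Put $\varphi(q)=q^n/(1-q)$ and $\delta=(x^*-\Phi_n(x))/\sigma=-\mathbb E[\varphi]>0$. The function $\varphi$ is increasing on $(-\infty,1)$, since

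$$(1-q)^2\varphi'(q)=q^{n-1}\big(n-(n-1)q\big)\ge0.$$

Then (3.11) yields

$$-M_n\ge\delta\,\frac{1+p^2}2\ge p\delta\max\{1,p/2\}.$$

In particular $\Phi_n'(x)<0$. By Lemma 2.2, $\lambda(\Phi_n(x))\le\sigma\delta=p\delta\lambda(x)$, and (3.9) follows.

Since $M_n<0$, we have $\mathbb E[q_+^n]<\mathbb E[q_-^n]\le U^n$. Therefore

$$\frac{1-p^2}2=M_1\le\mathbb E[q_+^n]^{1/n}<U\le2p(1+p),$$

which again gives $p>1/5$. Moreover, from $q^n=\varphi-q\varphi$,

$$-M_n=\delta+\mathbb E\Big[\frac{q^{n+1}}{1-q}\Big]\ge\frac{M_{n+1}}{1+U}\ge0 .$$

*Both cases.* We have shown that $p>1/5$ and $|M_{n+1}|\le(1+U)|M_n|$. The first inequality and Lemma 2.3 give $1+U\le1+2p+2p^2\le37p^2$. The second, together with $|M_1|\le1+U$ and (3.2), gives

$$\Big|\frac{\Phi_n''(x)}{\Phi_n'(x)}\Big|\le\frac{(2n+4)(1+U)}\sigma\le\frac{111(n+1)p}{\lambda(x)} .$$

Combining this with (3.9) proves (3.10). ■

The *immediate basin* $W_I$ of a lap $I$ is the set of points of $I$ whose iterates remain in $I$ and tend to its target.

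Suppose the target $x^*$ is finite. By (3.7), $\Phi_n$ is continuous at $x^*$, hence on all of $I$. The same inequality and compactness give the following criterion.

**(C)** *Let $V\subset I$ be a compact interval centred at $x^*$, with $U<1$ on $V\setminus\{x^*\}$. Then $V\subset W_I$.*

Here $U$ is computed separately in each half-lap. Such intervals $V$ exist, so $W_I$ is open and contains $x^*$.

**Lemma 3.3.** *The set $W_I$ is an open interval. It contains the target of $I$ if this is finite, and has it as an end otherwise.*

*Let $H\subset I$ be a half-lap in standard position. The set $A=H\setminus W_I$ is nonempty exactly when $n$ is even and $c$ is finite, or $n$ is odd and $I$ is bounded. In these cases $A=[\beta,c)$ consists of deviant points, and $\Phi_n$ maps it diffeomorphically*

- *onto $[\beta,\infty)$, if $n$ is even;*
- *onto $(-\infty,\alpha]$, where $\alpha=\inf W_I$, if $n$ is odd.*

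**Proof.** If $c=\infty$, then $U=0$. By (3.3) and (3.7), $x^*\le\Phi_n(x)<x$ on $H$, so $H\subset W_I$.

*Even $n$, with $c$ finite.* The function $P_n(q)-q$ is bounded above on $(-\infty,1]$ by some constant $C_n$. Therefore

$$\Phi_n(x)-x\ge\sigma(-M_1-C_n)\to+\infty\qquad\text{as }x\to c.$$

By (3.7), the function $\Phi_n(x)-x$ is negative near $x^*$. By Lemma 3.2, its derivative is positive wherever the function is nonnegative. So the deviant points form an interval $[\beta,c)$ with $\Phi_n(\beta)=\beta$, and this interval is mapped diffeomorphically onto $[\beta,\infty)$. None of its points belongs to $W_I$.

On $(x^*,\beta)$ we have $x^*\le\Phi_n(x)<x$. For finite $x^*$, the first inequality comes from (3.3). The iterates of these points therefore tend monotonically to $x^*$.

*Odd $n$, with $I$ unbounded.* If $I$ has no zero, (3.8) shows that $W_I=I$. If $I$ has a zero, then one of its half-laps is unbounded and lies in $W_I$. By (3.8), an orbit in the other half-lap tends monotonically to $x^*$, hits $x^*$, or jumps into the unbounded half-lap. Again $W_I=I$.

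*Odd $n$, with $I$ bounded.* Let $(\alpha,\beta)$ be the component of $W_I$ containing $x^*$. By connectedness, $\Phi_n$ maps it into itself. By (3.8), $\Phi_n(x)\to-\infty$ as $x\to c$, so $\beta<c$. Symmetrically, $\alpha\in I$.

By continuity $\Phi_n(\beta)\in[\alpha,\beta]$. Now $\Phi_n(\beta)\notin(\alpha,\beta)$ because $\beta\notin W_I$, and $\Phi_n(\beta)<\beta$ by (3.8). Hence $\Phi_n(\beta)=\alpha<x^*$, and $\beta$ is deviant.

Since $\Phi_n'<0$ at deviant points, $\Phi_n$ keeps decreasing to the right of $\beta$. So all of $[\beta,c)$ is deviant and is mapped diffeomorphically onto $(-\infty,\alpha]$. The symmetric statement holds in the other half-lap. Thus no point of $I\setminus(\alpha,\beta)$ is mapped into $(\alpha,\beta)$, and $W_I=(\alpha,\beta)$. ■

We call the nonempty sets $A$ of Lemma 3.3 *arms*. Their lengths in the metric $\rho\,|dx|$ are uniformly bounded.

**Lemma 3.4.** *At every point of an arm $A$ we have $U\ge10^{-3}$. Consequently $\|A\|\le8$.*

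**Proof.** The second claim follows from the first and Lemma 2.3. For even $n$, (3.7) gives $U\ge1$.

Let $n$ be odd and put $\eta=10^{-3}$. Suppose that $U<\eta$ at some $x\in A$. Change the variable so that $x^*=0$ and $x=1$. Since $x$ is deviant,

$$\mathbb E\Big[\frac{q_+^n}{1-q}\Big]<\mathbb E\Big[\frac{q_-^n}{1-q}\Big]\le\eta^n .$$

For $0\le q<1$, distinguishing the cases $q\le\eta$ and $q>\eta$ gives

$$\frac q{1-q}\le\frac\eta{1-\eta}+\eta^{1-n}\frac{q^n}{1-q}.$$

Hence $|\mathbb E[q/(1-q)]|\le3\eta$. By (3.3), $S(1)=1/\sigma=1+\mathbb E[q/(1-q)]$, and by (3.1), $p^2\le1+2\eta$. Thus

$$|S(1)-1|\le3\eta,\qquad\rho(1)^2\le(1+2\eta)(1+3\eta)^2\le1+9\eta .$$

Put $T(z)=S(z)-1/z$ and $R(z)=-T'(z)=\rho(z)^2-z^{-2}$. Then $R(1)<1/100$, so Lemma 2.2 gives $R<1/36$ on $[-3,3]$. It follows that $0$ is a simple zero and is the only zero in $[-3,3]$. It also follows that $|T|\le3\eta+4/36<1/8$ on this interval.

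Therefore $S$ does not vanish on $[-3,3]$, so $[-3,3]\subset I$. Moreover,

$$\frac{|f(\pm3)|}{|f(\pm1)|}\ge3e^{-1/4}>2 .$$

Consequently $U<1$ on $[-1,1]\setminus\{0\}$. By (C), $1\in W_I$, a contradiction. ■

## 4. Convergence results

Let $W$ be the union of all the immediate basins. Let $\Lambda_k$ be the set of real starting points whose orbit has not entered $W$ by step $k$. This includes the orbits that stop at a pole. The *exceptional set* is $\Lambda=\bigcap_{k\geq0}\Lambda_k$.

**Theorem 4.1.** *There is an absolute constant $\theta<1$ with the following properties. Let $n\ge2$, and let $f\in\mathcal{LP}$, $f\not\equiv0$, have at least one zero.*

*(i) The set $\Lambda$ is closed and has measure zero. For $x_0\notin\Lambda$ the sequence (1.3) is well defined and $f(x_k)\to0$. The sequence either converges to a zero of $f$, or tends to $\pm\infty$ in a zero-free lap. The second alternative does not occur if $f$ is a polynomial, or if its zeros are unbounded in both directions.*

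*(ii) For any two zeros $r<r'$ and every $k\ge0$,*

$$|\Lambda_k\cap[r,r']|\le\theta^k(r'-r). \tag{4.1}$$

*(iii) Every real point of period $k$ of $\Phi_n$, other than a zero of $f$, is repelling. Its multiplier has modulus at least $(n+1)^k$.*

*(iv) Let $x^*$ be a simple zero, with lap $I$, and suppose that $f$ is not linear. Let $v^*$ be the least value of $|f|$ at the finite ends of $I$, or $\infty$ if there are none. Then*

$$|\Phi_n(x)-x^*|\le\Big(\frac{|f(x)|}{v^*-|f(x)|}\Big)^n|x-x^*|\qquad\text{for }x\in I,\ |f(x)|<v^*. \tag{4.2}$$

*The order of convergence at $x^*$ is exactly $n+1$ if $n$ is even. It is $n+1$ or $n+2$ if $n$ is odd.*

**Proof.** *Blocks and cylinders.* By Lemma 3.3, the components of $\mathbb R\setminus W$ are compact intervals, each consisting of one pole and at most two arms. We call them *blocks*. By Lemma 3.4, every block $B$ satisfies $\|B\|\le16$.

The image of an arm is a closed half-line. Its endpoint is an end of an immediate basin that lies outside the half-line. So every block is either contained in this image or disjoint from it.

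Define *cylinders* by induction. Those of generation $0$ are the blocks. A cylinder of generation $k$ has the form $Z=\Psi(B)$, where $B$ is a block and $\Psi$ is a composition of $k$ inverses of restrictions of $\Phi_n$ to arms. Its *children* are the intervals $\Psi\circ\psi(B')$, where $\psi$ is the inverse of $\Phi_n$ on an arm $A\subset B$, and $B'$ is a block contained in $\Phi_n(A)$.

The children of $Z$ are disjoint compact subintervals of $Z$. There are countably many arms, and $\Phi_n$ is injective on each. So only countably many orbits reach a pole. Up to this countable set, $\Lambda_k$ is the union of the cylinders of generation $k$.

*A gap for every child.* Fix a child $\chi(B')$ of $Z$, where $\chi=\Psi\circ\psi$. Consider the immediate basin adjacent to $B'$ on the side of the infinite end of $\Phi_n(A)$.

By Lemma 2.2, the part of this basin between $B'$ and its target has infinite length in the metric $\rho\,|dx|$. It therefore contains a zero-free open interval $G$ adjacent to $B'$ with $\|G\|=1$. We call $\chi(G)$ the *gap* of the child.

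For a fixed arm, different blocks $B'$ give different basins. Hence the gaps of the children of $Z$ lie in $Z$, are pairwise disjoint, and meet no child of $Z$.

*Comparison of a child with its gap.* Let $J_0=B'\cup G$, so that $\|J_0\|\le17$. Let $J_1,\dots,J_{k+1}=\chi(J_0)$ be its successive images under the inverse branches that make up $\chi$. For $i\ge1$, the interval $J_i$ lies in an arm and $\Phi_n(J_i)=J_{i-1}$. By (3.9) and (3.10),

$$\|J_i\|\le\frac{\|J_{i-1}\|}{n+1},\qquad\int_{J_i}\Big|\frac{\Phi_n''}{\Phi_n'}\Big|\,dx\le444\,\|J_{i-1}\|. \tag{4.3}$$

Since $n+1\geq3$, the oscillation of $\log|\chi'|$ on $J_0$ is at most $444\cdot17\cdot\frac32$. By Lemma 2.2, $|B'|\le16e^{17}|G|$. Therefore

$$|\chi(B')|\le\Gamma\,|\chi(G)|,\qquad\Gamma=e^{12000}.$$

Let $s$ be the total length of the children of $Z$. Summing the last inequality gives $s\le\Gamma(|Z|-s)$. Thus $s\le\theta|Z|$, with $\theta=\Gamma/(1+\Gamma)$. By induction,

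$$|\Lambda_k\cap B|\le\theta^k|B|\qquad\text{for every block }B. \tag{4.4}$$

*Proof of (i) and (ii).* The zeros lie in $W$, so a block is either contained in $[r,r']$ or disjoint from it. Summing (4.4) over the blocks in $[r,r']$ proves (ii).

There are countably many blocks, so (4.4) also gives $|\Lambda|=0$. The complement of $\Lambda$ is open, because $W$ is open and $\Phi_n$ is continuous away from the poles. An orbit that enters $W$ tends to the target of a lap, and $f$ tends to $0$ at every target. If $f$ is a polynomial, or its zeros are unbounded in both directions, then every lap contains a zero. This proves (i).

*Proof of (iii).* A periodic orbit other than a zero cannot meet $W$, so it lies in the arms. Multiply (3.9) along the orbit. The factors $\lambda$ are positive and cancel.

*Proof of (iv).* We may assume that $f'>0$ on $I$. Apply Lemma 2.4 with $K=I$. The measure $\mu$ is then carried by $\{|t|\ge v^*\}$. By uniqueness it is the measure used in Lemma 3.1 on the two half-laps, up to reflection. By (3.4),

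$$|q|\le\frac{|f(x)|}{v^*-|f(x)|}$$

almost surely, and (4.2) follows from (3.3).

For $k\ge2$, (2.4) gives $g^{(k)}(0)=k!\int t^{-k-1}d\mu(t)$. Since $f$ is not linear, $\mu\ne0$. So $g^{(k)}(0)>0$ for every odd $k\ge3$. Integrating the second formula in (2.1), with $y=f(x)$, we get

$$(-1)^n\big(\Phi_n(x)-x^*\big)=\frac{g^{(n+1)}(0)}{(n+1)!}\,y^{n+1}+\frac{g^{(n+2)}(0)}{n!\,(n+2)}\,y^{n+2}+O(y^{n+3}).$$

The first coefficient is nonzero if $n$ is even, and the second is nonzero if $n$ is odd. ■

**Remark 4.2.** The assumption on $f$ cannot simply be dropped, whatever the value of $n$. By Hermite interpolation, choose a real polynomial $f$ that agrees with $z-1$ up to order $n+1$ at $0$, and with $z$ up to order $n+1$ at $1$. It has a zero in $(0,1)$. By (2.1), $\Phi_n$ interchanges $0$ and $1$ and has zero derivative at both points. So an open set of starting points is attracted to a cycle of period two.

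The second alternative in (i) does occur: for $f=xe^{-x}$, the lap $(1,\infty)$ has no zero. Both orders in (iv) also occur for odd $n$, as $x^2-1$ and $\sin x$ show.

**Remark 4.3.** Let $x_0$ be uniformly distributed between two zeros. By (4.1), the expected number of steps needed to enter $W$ is at most $1/(1-\theta)$. This bound does not depend on $n$, on the number of zeros, or on their separation. The value of $\theta$ obtained above is far too close to $1$ for numerical use. No bound is claimed on the number of further steps needed inside $W$ to reach a given accuracy.

## 5. Dimension of the exceptional set

For polynomials, the expansion factor $n+1$ determines the size of $\Lambda$ for large $n$.

**Theorem 5.1.** *Let $f$ be a real polynomial whose zeros are all real, with $d\ge2$ of them distinct. Put $N=d$ if $n$ is even and $N=d-2$ if $n$ is odd. There is a constant $C_f\ge1$, depending only on $f$, such that for every $n\ge2$ with $N\ge1$,*

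$$\frac{\log N}{\log\big(C_f(n+1)\big)}\le\dim_H\Lambda\le\frac{\log N}{\log(n+1)}. \tag{5.1}$$

**Proof.** Let $r_1<\dots<r_d$ be the distinct zeros, and put $\Delta=r_d-r_1$. There are $d-1$ blocks $B_j\subset(r_j,r_{j+1})$. Since $N\geq1$, each of them contains an arm and so has positive length.

We count children using Lemma 3.3.

- For even $n$, the image of the left arm of $B_j$ contains the blocks $B_j,\dots,B_{d-1}$. The image of the right arm contains $B_1,\dots,B_j$.
- For odd $n$, the left arm exists when $j\ge2$, and its image contains $B_1,\dots,B_{j-1}$. The right arm exists when $j\le d-2$, and its image contains $B_{j+1},\dots,B_{d-1}$.

In each case the image contains no other block. So every cylinder has exactly $N$ children, and there are $(d-1)N^k$ cylinders of generation $k$.

*Upper bound.* On $[r_1,r_d]$ we have $\lambda\le\Delta$. By (3.9), each cylinder of generation $k$ has length at most $16\Delta(n+1)^{-k}$. For every $k$, these cylinders cover $\Lambda$ apart from the countable set of points whose orbits reach a pole. This gives the upper bound.

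*A bound for the derivative.* Let $x$ lie in a cylinder of generation $1$, and put its half-lap in standard position. The points $x$, $\Phi_n(x)$ and $x^*$ all lie between the extreme zeros, so their mutual distances are at most $\Delta$.

For even $n$, (3.3) gives

$$M_n\le(1+U)\,\mathbb E\Big[\frac{q^n}{1-q}\Big]\le\frac{(1+U)\Delta}\sigma .$$

For odd $n$ we have $M_n<0$, and (3.3) gives

$$|M_n|\le(1+U)\,\mathbb E\Big[\frac{q_-^n}{1-q}\Big]\le(1+U)\,\frac{|\Phi_n(x)-x^*|+|x-x^*|}\sigma .$$

Since $1+U\le37p^2$, in both cases

$$|M_n|\le\frac{74\Delta p^2}\sigma=74\Delta\sigma\rho(x)^2. \tag{5.2}$$

We claim that $\sigma\le200\Delta$. For odd $n$ this follows from (3.8). If $p<2$, then $\sigma=p\lambda(x)\le2\Delta$. If $n$ is even and $p\ge2$, then $M_n\ge|M_1|^n\ge|M_1|\ge3p^2/8$, and the claim follows from (5.2).

Let $v_0$ be the least value of $|f|$ at a pole. By Lemma 3.4, $x$ lies in the compact zero-free set

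$$\{z\in[r_1,r_d]:|f(z)|\ge v_0/1001\}.$$

This set does not depend on $n$, and $\rho$ is bounded on it. So (5.2) gives $|\Phi_n'|\le L:=C_f(n+1)$ on all cylinders of generation $1$, for some $C_f\geq1$ depending only on $f$.

*Lower bound.* Let $b>0$ be the least length of a block. The cylinders of generation $k$ are disjoint intervals of length at least $bL^{-k}$. Assign to each of them the mass $(d-1)^{-1}N^{-k}$. This defines a probability measure on $\Lambda$.

An interval of length at most $bL^{-k}$ meets at most three cylinders of generation $k$, so its mass is at most $3N^{-k}$. Hence every sufficiently short interval $J$ has mass at most a constant times $|J|^{\log N/\log L}$. The mass distribution principle [6, Ch. 4] states that such a bound implies $\dim_H\Lambda\ge\log N/\log L$. ■

## 6. Conclusions

For polynomials with only real zeros, the local convergence theorem of [7] has a global counterpart at every order: the unmodified method converges to a zero from almost every real starting point. For Laguerre–Pólya functions having a zero, the only other behaviour that occurs on a set of positive measure is escape along a half-line on which the function decays. The immediate basins are reached at an exponential rate that is uniform in the function and in the order. For a fixed polynomial with only real zeros, at least four of them distinct, the dimension of the exceptional set decreases like $1/\log n$. The results concern real starting points only. Complex starting points and a realistic value of $\theta$ remain to be studied.
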